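# Performance limits of multitask diffusion adaptation over asynchronous networks: a 4/3 law for data-independent weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far the steady-state error of the asynchronous multitask diffusion LMS algorithm can be reduced by choosing its weights. The weights must be nonnegative, independent of the data, and within the usual stability range. They may depend on the tasks and on all past and future link states. Suppose that cluster sizes and degrees are bounded, that noise levels and agent activity are bounded below, and that each cluster's task stays a fixed distance from the convex hull of the other tasks it hears at any one instant. We prove that the mean-square deviation is then $\Omega(\mu^{4/3})$ in the step-size $\mu$, whatever the size of the network. A local rule based on the ages of the links attains this order on growing lattices of degree six with harmonic tasks, where each node hears at most one random neighbor at a time. On the same lattices, the optimal order is $\mu$ for i.i.d. weights and $\mu^2$ without link failures. On lattices of logarithmic degree, we also obtain matching bounds for independent Bernoulli links and for a range of bursty links.**

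## I. Introduction

Diffusion strategies let the nodes of a network learn from streaming data by exchanging estimates with their neighbors [1]. In a multitask network, each cluster of nodes has its own parameter vector, or task, and a co-regularizer couples adjacent clusters [2]. Nassif, Richard, Ferrari and Sayed [3], [4] extended this algorithm to random step-sizes and random links. They derived stability conditions and expressions for the mean-square deviation (MSD), treating the weights at different instants as independent. Their model builds on that of Zhao and Sayed, who found fixed single-task networks to be largely insensitive to asynchronous events [5].

Later studies optimized the inter-cluster weights [6], related the MSD to the Laplacian spectrum [7], and learned the task graph [8]. For the related graph filters, variance bounds and robust coefficients are available under random link losses [9], [10]. These works analyze or optimize particular families of weights. To our knowledge, no lower bound is known that holds for every temporal law of the weights and every network size.

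In this work, we prove such a bound for nonnegative, data-independent weights in the stability range of [3] (Theorem 1). It applies when a cluster rarely hears, within a short window, a set of tasks that surrounds its own. We then construct networks and weights that attain it (Theorem 2). These networks are lattices that grow as $\mu\to0$. Their agents are always on, and their tasks are harmonic: each interior task is an average of adjacent tasks. For degree six, we obtain the following orders.

| Links | Weights | Smallest MSD |
|---|---|---|
| at most one random neighbor per instant | i.i.d. over time | $\Theta(\mu)$ |
| at most one random neighbor per instant | any temporal law | $\Theta(\mu^{4/3})$ |
| all working | any temporal law | $\Theta(\mu^2)$ |

Non-cooperative LMS has an MSD of order $\mu$. On these lattices, link failures therefore reduce a cooperation gain of order $\mu^{-1}$ to a constant for i.i.d. weights. Temporal dependence restores a gain of order $\mu^{-1/3}$, and no more.

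The intuition is as follows. A node that gives total weight $s$ to its neighbors retains a noise power of order $\mu^2/s$. Each update also moves it by order $s$ toward the tasks it happens to hear. Independent moves accumulate to a squared error of order $s$. Dependent moves can cancel over time, but each one still costs $s^2$.

Several of our tools have precedents. Participation intervals and link ages are used to weight messages in [11], [12], and running sums compensate for lost packets in [13]. The cancellation in our rule is that of first-order sigma-delta modulation [14]. Backward random walks are standard for voter and smoothing processes [15], and counting their meetings follows the second-moment method for oriented percolation [16].

**Notation.** Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_{\min}$ is the smallest singular value. The operator $\mathrm{col}\{\cdot\}$ stacks vectors, $\otimes$ is the Kronecker product, and $\mathbb N$ contains $0$.

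## II. Asynchronous Multitask Diffusion with General Weights

Consider $N$ nodes on an undirected graph, partitioned into clusters of at most $n$ nodes. The neighborhood $\mathcal N_k$ contains $k$ and has at most $D$ elements. At time $i$, node $k$ hears a random subset $\mathcal N_k(i)\subseteq\mathcal N_k$ that includes itself. It observes

$$d_k(i)=\boldsymbol x_k^\top(i)\boldsymbol w_k^\star+z_k(i),\tag{1}$$

where $\boldsymbol w_k^\star\in\mathbb R^L$ equals the task $\boldsymbol w^\star_{\mathcal C(k)}$ of its cluster $\mathcal C(k)$. Starting from deterministic estimates, the algorithm of [3] is

$$\begin{aligned}\boldsymbol\psi_k(i+1)&=\boldsymbol w_k(i)+\mu_k(i)\boldsymbol x_k(i)[d_k(i)-\boldsymbol x_k^\top(i)\boldsymbol w_k(i)]\\&\quad+\eta\mu_k(i)\sum_{\ell\in\mathcal N_k(i)\setminus\mathcal C(k)}\rho_{k\ell}(i)[\boldsymbol w_\ell(i)-\boldsymbol w_k(i)],\\ \boldsymbol w_k(i+1)&=\sum_{\ell\in\mathcal N_k(i)\cap\mathcal C(k)}a_{\ell k}(i)\boldsymbol\psi_\ell(i+1).\end{aligned}\tag{2}$$

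Here $\eta\ge0$. The matrix $\boldsymbol A(i)=[a_{\ell k}(i)]$ is left-stochastic, $\boldsymbol P(i)=[\rho_{k\ell}(i)]$ is right-stochastic, and $\boldsymbol M(i)=\mathrm{diag}\{\mu_k(i)\}$. Apart from $\rho_{kk}(i)$, entries that do not appear in (2) are zero. A node may also give weight zero to a working link.

*Assumption 1: (Independent data)* All the $\boldsymbol x_k(i)$ and $z_k(i)$ are zero-mean and mutually independent. The regressors have covariance $\boldsymbol R_{x,k}>0$ and finite fourth moments. The noises have variance $\sigma_{z,k}^2>0$. ■

Let $\lambda\triangleq\max_k\|\boldsymbol R_{x,k}\|$. Let $\mathcal E$ denote the collection of all neighborhoods, step-sizes and weights at all instants.

*Assumption 2: (Admissible weights)* The collection $\mathcal E$ is independent of the data, and the process $\{\boldsymbol M(i)\}$ is independent of $\{\boldsymbol A(i)\}$. For some $\mu,q>0$,

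$$0\le\mu_k(i)\le\mu,\qquad \mathbb E\{\mu_k^2(i)\}\ge q\mu^2,\qquad \mu(\lambda+2\eta)\le2.\tag{3}$$

■

The last inequality is the mean-stability condition of [3, Lemma 1], applied to the largest step-size and with equality allowed. We require neither stationarity nor causality, and the weights may be designed with knowledge of the tasks.

*Assumption 3: (One-sided reception)* There are $\gamma>0$, $\pi\ge0$ and an integer $T\ge1$ such that the following holds for every cluster $\mathcal C$ and every window of $T$ consecutive instants. With probability at least $1-\pi$, the task $\boldsymbol w_{\mathcal C}^\star$ is at distance at least $\gamma$ from the convex hull of the tasks of the outside nodes that $\mathcal C$ hears during the window. The distance to the empty set is infinite. ■

The same property then holds for shorter windows. For example, suppose that each cluster hears at most one other cluster at a time, and that adjacent tasks are at least $\gamma$ apart. Then Assumption 3 holds with $T=1$ and $\pi=0$.

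We define

$$\epsilon\triangleq\mu\lambda,\qquad \nu\triangleq\mu^2\min_k\sigma_{z,k}^2\,\mathrm{tr}(\boldsymbol R_{x,k}),\qquad \boldsymbol e_k(i)\triangleq\boldsymbol w_k(i)-\boldsymbol w_k^\star,$$

and measure performance by

$$\mathrm{MSD}\triangleq\limsup_{I\to\infty}\frac1{NI}\sum_{i<I}\sum_{k=1}^N\mathbb E\|\boldsymbol e_k(i)\|^2 .\tag{4}$$

This is the usual steady-state network MSD whenever the learning curve converges.

## III. Stochastic performance limits

Since $\eta\mu\le1$, the matrix

$$\boldsymbol S(i)\triangleq\boldsymbol A^\top(i)\big[\boldsymbol I_N-\eta\boldsymbol M(i)(\boldsymbol I_N-\boldsymbol P(i))\big]$$

is right-stochastic. Stacking the errors and the tasks, we can write (2) as

$$\begin{aligned}\boldsymbol e(i+1)&=(\boldsymbol S(i)\otimes\boldsymbol I_L)(\boldsymbol w^\star+\boldsymbol e(i))-\boldsymbol w^\star\\&\quad+(\boldsymbol A^\top(i)\boldsymbol M(i)\otimes\boldsymbol I_L)\,\mathrm{col}\{\boldsymbol x_k(i)[z_k(i)-\boldsymbol x_k^\top(i)\boldsymbol e_k(i)]\}.\end{aligned}\tag{5}$$

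Given $\mathcal E$, the matrices $\boldsymbol S(j)$ define a walk that runs backward in time. From node $k$ at time $j+1$, the walker moves to $k'$ with probability $a_{k'k}(j)$. It then jumps to a node $\ell$ of another cluster with probability $\eta\mu_{k'}(j)\rho_{k'\ell}(j)$, or else stays at $k'$. This gives its position at time $j$.

### A. Lower bound for arbitrary weights

Let Assumptions 1–3 hold. We may suppose that the MSD is finite. Fix a sequence of horizons $I$ along which the time average of $\mathbb E\|\boldsymbol e_k(i)\|^2$ converges for every $k$, and call the limit $W_k$. For a nonnegative random sequence $f$, let $\langle f\rangle$ be the limit superior of $I^{-1}\sum_{i<I}\mathbb E f(i)$ along these horizons. This operation is subadditive, and delaying $f$ does not increase it.

Let $\mathcal N(\mathcal C)\triangleq\bigcup_{k\in\mathcal C}\mathcal N_k$. There are at least $N/n$ clusters, and each node belongs to at most $D$ of the sets $\mathcal N(\mathcal C)$. Averaging $\sum_{k\in\mathcal C}W_k+D^{-1}\sum_{\ell\in\mathcal N(\mathcal C)}W_\ell$ over the clusters, we find one for which

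$$\sum_{k\in\mathcal C}W_k\le V,\qquad\sum_{\ell\in\mathcal N(\mathcal C)}W_\ell\le DV,\qquad V\triangleq2n\,\mathrm{MSD}.\tag{6}$$

We fix this cluster and set $c\triangleq q/(4n)$. Let $\chi_t(i)$ be the maximum over $k\in\mathcal C$ of the probability, given $\mathcal E$, that the walker started at $(k,i)$ leaves $\mathcal C$ within $t$ steps. We shall bound $\langle\chi_t\rangle$ from below and from above.

The lower bound comes from the measurement noise. For block matrices we use the submultiplicative norm $|\boldsymbol X|\triangleq\max_k\sum_\ell\|\boldsymbol X_{k\ell}\|$. Let

$$\boldsymbol{\mathcal B}(i)\triangleq\boldsymbol S(i)\otimes\boldsymbol I_L-(\boldsymbol A^\top(i)\boldsymbol M(i)\otimes\boldsymbol I_L)\,\mathrm{diag}\{\boldsymbol R_{x,k}\}.$$

For $0\le\varsigma\le\eta\mu$, condition (3) gives $\|(1-\varsigma)\boldsymbol I_L-\mu_k(i)\boldsymbol R_{x,k}\|\le1-\varsigma$. Hence

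$$|\boldsymbol{\mathcal B}(i)|\le1,\qquad|\boldsymbol{\mathcal B}(i)-\boldsymbol S(i)\otimes\boldsymbol I_L|\le\epsilon.\tag{7}$$

For $j<i$, define $\boldsymbol G(i,j)\triangleq\boldsymbol{\mathcal B}(i-1)\cdots\boldsymbol{\mathcal B}(j+1)(\boldsymbol A^\top(j)\otimes\boldsymbol I_L)$. By (5) and Assumption 1,

$$\mathbb E\{\boldsymbol e_k(i)\,z_\ell(j)\boldsymbol x_\ell^\top(j)\mid\mathcal E\}=\mu_\ell(j)\,\sigma_{z,\ell}^2\,\boldsymbol G_{k\ell}(i,j)\boldsymbol R_{x,\ell}.$$

The vectors $z_\ell(j)\boldsymbol x_\ell(j)$ are mutually uncorrelated. Projecting $\boldsymbol e_k(i)$ onto them gives, for $k\in\mathcal C$,

$$\mathbb E\{\|\boldsymbol e_k(i)\|^2\mid\mathcal E\}\ge\nu\sum_{j=0}^{i-1}\sum_{\ell\in\mathcal C}\frac{\mu_\ell^2(j)}{\mu^2}\,\sigma_{\min}^2(\boldsymbol G_{k\ell}(i,j)).\tag{8}$$

Let $(\omega_\ell)$ be row $k$ of $\boldsymbol A^\top(i-1)\cdots\boldsymbol A^\top(j)$, which is a probability vector on $\mathcal C$. Let $(\widehat\omega_\ell)$ be row $k$ of $\boldsymbol S(i-1)\cdots\boldsymbol S(j+1)\boldsymbol A^\top(j)$, and put

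$$\Delta_\ell\triangleq\max\{\omega_\ell-\widehat\omega_\ell,0\}+\|\boldsymbol G_{k\ell}(i,j)-\widehat\omega_\ell\boldsymbol I_L\|.$$

Then $\sigma_{\min}(\boldsymbol G_{k\ell})\ge\omega_\ell-\Delta_\ell$, and so $\sigma_{\min}^2(\boldsymbol G_{k\ell})\ge\omega_\ell^2-2\Delta_\ell$. Assumption 2 gives

$$\mathbb E\sum_{\ell\in\mathcal C}\frac{\mu_\ell^2(j)}{\mu^2}\,\omega_\ell^2\ge\frac qn=4c .$$

For $j=i-1$, every $\Delta_\ell$ vanishes. This step applies to any cluster and does not use Assumption 3, so

$$\mathbb E\|\boldsymbol e_k(i)\|^2\ge4c\nu\quad\text{for all }k\text{ and all }i\ge1.\tag{9}$$

Now let $h\ge1$ be an integer and let $i-j\le ht\le i$. Couple the walker with one whose jumps are suppressed, and telescope the matrix products using (7). This yields

$$\sum_{\ell\in\mathcal C}\Delta_\ell\le ht\epsilon+\sum_{r=0}^{h-1}\chi_t(i-rt).$$

We keep the last $ht$ values of $j$ in (8) and average over time. With $\kappa\triangleq t\epsilon+\langle\chi_t\rangle$, the result is

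$$V\ge\nu ht\,(4c-2h\kappa).$$

If $\kappa\le c$, the choice $h=\lfloor c/\kappa\rfloor\ge c/(2\kappa)$ gives $\kappa\ge c^2\nu t/V$. If $\kappa>c$, the same inequality holds as soon as $t\le V/(c\nu)$. We have proved the following.

*Lemma 1: (Exchange needed to reduce noise)* We have $V\ge4c\nu$ and, for every integer $1\le t\le V/(c\nu)$,

$$\epsilon+\frac{\langle\chi_t\rangle}t\ge\frac{c^2\nu}V.\tag{10}$$

■

The upper bound comes from the differences between tasks. Let $\boldsymbol b_k(i)\triangleq\mathbb E\{\boldsymbol e_k(i)\mid\mathcal E\}$ and $\beta(i)\triangleq\max_{k\in\mathcal C}\|\boldsymbol b_k(i)\|$. By Jensen's inequality, $\langle\|\boldsymbol b_\ell\|^2\rangle\le W_\ell$ and $\langle\beta\rangle\le\sqrt V$. For $k\in\mathcal C$, recursion (5) gives

$$\boldsymbol b_k(j+1)=\sum_{\ell\in\mathcal C}S_{k\ell}(j)\boldsymbol b_\ell(j)+\sum_{\ell\notin\mathcal C}S_{k\ell}(j)\big[\boldsymbol w_\ell^\star-\boldsymbol w_{\mathcal C}^\star+\boldsymbol b_\ell(j)\big]+\boldsymbol r_k(j),\tag{11}$$

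with $\|\boldsymbol r_k(j)\|\le\epsilon\beta(j)$.

Let $t\le T$. Iterate (11) over the window $i-t\le j<i$, expanding only the first sum. The coefficients of the bracketed terms add up to the probability $\chi$ that the walker started at $(k,i)$ leaves $\mathcal C$ in this window. Therefore

$$\chi\,\|\boldsymbol v+\boldsymbol b'\|\le\beta(i)+\beta(i-t)+\epsilon\sum_{j=i-t}^{i-1}\beta(j).\tag{12}$$

When $\chi>0$, the vector $\boldsymbol v$ is a convex combination of the differences $\boldsymbol w_\ell^\star-\boldsymbol w_{\mathcal C}^\star$ over outside nodes heard in the window, and $\boldsymbol b'$ is a convex combination of the corresponding $\boldsymbol b_\ell(j)$.

Suppose that the event in Assumption 3 occurs, and that $\|\boldsymbol b_\ell(j)\|\le\gamma/2$ for all $\ell\in\mathcal N(\mathcal C)$ throughout the window. Then the left side of (12) is at least $\chi\gamma/2$, for every $k\in\mathcal C$. The complementary event has probability at most

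$$\pi+\frac4{\gamma^2}\sum_{j=i-t}^{i-1}\ \sum_{\ell\in\mathcal N(\mathcal C)}\mathbb E\|\boldsymbol b_\ell(j)\|^2,$$

and on it we use $\chi_t(i)\le1$. Averaging over time and using (6) leads to the next result.

*Lemma 2: (Exchange permitted by one-sided reception)* For every integer $1\le t\le T$,

$$\langle\chi_t\rangle\le\pi+\frac{4tDV}{\gamma^2}+\frac{(4+2t\epsilon)\sqrt V}\gamma.\tag{13}$$

■

We now combine the two lemmas. If $\sqrt V\ge c\gamma/16$, then $V\ge4c\nu$ gives $V\ge c^{3/2}\gamma\sqrt\nu/8$. Otherwise, take $t=\min\{T,\lfloor V/(c\nu)\rfloor\}$. From (10) and (13),

$$\frac{c^2\nu}V\le2(\epsilon+\pi)+\frac{4DV}{\gamma^2}+\frac{4\sqrt V}{\gamma t}.$$

If $t<T$, then $t\ge V/(2c\nu)$, and the last term is at most $c^2\nu/(2V)$. So, whether or not $t=T$,

$$\frac{c^2\nu}{2V}\le2(\epsilon+\pi)+\frac{4DV}{\gamma^2}+\frac{4\sqrt V}{\gamma T}.$$

One of the three terms is at least a third of the left side. Solving for $V$ shows that, in every case, $V$ is at least $c^2/12$ times the minimum in (14) below. It remains to substitute $V=2n\,\mathrm{MSD}$ and $c=q/(4n)$.

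*Theorem 1: (Lower bound)* Under Assumptions 1–3,

$$\mathrm{MSD}\ \ge\ \frac{q^2}{384\,n^3}\,\min\Big\{\frac\nu{\epsilon+\pi},\ \ \gamma\sqrt{\frac\nu D},\ \ (\nu\gamma T)^{2/3}\Big\}.\tag{14}$$

■

The bound involves no small step-size approximation and does not depend on $N$. Let $\mu\to0$ with $\pi=O(\mu)$ and the other parameters fixed. The first two terms are then of order $\mu$, and the third is of order $\mu^{4/3}$.

### B. Lower bound for i.i.d. weights

Suppose in addition that $n=1$ and that the pairs $(\boldsymbol M(i),\boldsymbol P(i))$ are i.i.d. over time. With $\mathcal C=\{k\}$, relation (11) reads

$$\boldsymbol b_k(j+1)=\boldsymbol b_k(j)+\boldsymbol f(j)+\boldsymbol g(j),\qquad\boldsymbol f(j)\triangleq\sum_{\ell}S_{k\ell}(j)(\boldsymbol w_\ell^\star-\boldsymbol w_k^\star),$$

where

$$\|\boldsymbol g(j)\|\le[\epsilon+2\chi_1(j+1)]\max_{\ell\in\mathcal N_k}\|\boldsymbol b_\ell(j)\|.$$

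The bracket is at most $2$ by (3), and we denote its mean by $\zeta$. It is independent of the earlier weights, which determine the $\boldsymbol b_\ell(j)$.

Sum the recursion over $h=\lceil1/\zeta\rceil$ steps. The $\boldsymbol f(j)$ are i.i.d., so their sum has mean square at least $h\,\mathbb E\|\boldsymbol f\|^2$. Split each $\boldsymbol g(j)$ into its conditional mean given the earlier weights and a martingale difference. The triangle inequality for $\langle\|\cdot\|^2\rangle^{1/2}$, together with (6) and $h\zeta\le3$, gives

$$\sqrt{h\,\mathbb E\|\boldsymbol f\|^2}\le\big(2+h\zeta+\sqrt{2h\zeta}\big)\sqrt{DV}\le8\sqrt{DV}.$$

Assumption 3 gives $\mathbb E\|\boldsymbol f\|\ge\gamma(\mathbb E\chi_1-\pi)$. Hence $\zeta\le\epsilon+2\pi+16\sqrt{\zeta DV}/\gamma$. Using the arithmetic-geometric mean inequality, and then (10) with $t=1$, we get

$$\frac{c^2\nu}V\le\zeta\le4(\epsilon+\pi)+\frac{256DV}{\gamma^2}.$$

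Solving for $V$ as before yields the following.

*Lemma 3: (I.i.d. weights)* Under Assumptions 1–3, with single-node clusters and i.i.d. pairs $(\boldsymbol M(i),\boldsymbol P(i))$, bound (14) holds with its third term deleted. ■

### C. An age-based rule that attains the bound

Fix integers $m\ge3$ and $H\ge1$. The nodes of the lattice $\mathcal G(m,H)$ are the pairs $(\boldsymbol y,\boldsymbol y')\in\mathbb N^m\times\mathbb N^m$ such that $\|\boldsymbol y\|_1-\|\boldsymbol y'\|_1\in\{0,1\}$ and whose *level* $\|\boldsymbol y\|_1+\|\boldsymbol y'\|_1$ is at most $H$.

Each node of level less than $H$ is joined to $m$ *children*. They are obtained by adding one to a coordinate of $\boldsymbol y$ at even levels, and to a coordinate of $\boldsymbol y'$ at odd levels. A node has at most $m$ parents, so its degree is at most $2m$.

The number $N_r$ of nodes at level $r$ satisfies

$$1\ge\frac{N_{r-1}}{N_r}=\frac{\lceil r/2\rceil}{\lceil r/2\rceil+m-1}\ge\frac r{r+2m-2}.$$

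The last expression is the corresponding ratio for $\binom{r+2m-2}{r}$. Summing these binomial coefficients gives

$$N_H/N\le2m/H.\tag{15}$$

For a child $\ell$ of $k$, let $\boldsymbol v_{k\ell}\triangleq\boldsymbol w_\ell^\star-\boldsymbol w_k^\star$. The *age* $\alpha_{k\ell}(i)$ is the number of consecutive instants, immediately before $i$, at which $k$ has not heard $\ell$.

*Assumption 4: (Harmonic lattice)* The graph is $\mathcal G(m,H)$, with single-node clusters, and:

1. The regressors are Gaussian with covariance $\lambda\boldsymbol I_L$, the noise variances equal $\sigma_z^2$, and $\mu_k(i)=\mu$.
2. At each node with children, $\sum_\ell\boldsymbol v_{k\ell}=\boldsymbol0$ and $\frac1m\sum_\ell\boldsymbol v_{k\ell}\boldsymbol v_{k\ell}^\top\le\delta^2\boldsymbol I_L$, where the sums run over its children.
3. The links are independent of the data. The set of children that a node hears is a stationary process on $\mathbb Z$, whose law is invariant under permutations of the children. These processes are i.i.d. across nodes.
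4. For some $\tau\ge1$, we have $\Pr\{\alpha_{k\ell}(i)\ge t\}\le e^{-t/\tau}$ for all $t\in\mathbb N$. ■

Let $\epsilon(L+2)\le1$. Choose $0<s\le1/(4\tau)$, and put

$$\theta\triangleq e^{-s},\qquad\phi_{k\ell}(i)\triangleq\theta^{\alpha_{k\ell}(i)},\qquad Z_k(i)\triangleq\sum_\ell\phi_{k\ell}(i).$$

The rule ignores the parents and sets

$$\eta=\frac{1-\epsilon}\mu,\qquad\rho_{k\ell}(i)=\frac{\phi_{k\ell}(i+1)-\theta\phi_{k\ell}(i)}{Z_k(i+1)},\qquad\rho_{kk}(i)=\frac{\theta Z_k(i)}{Z_k(i+1)}.\tag{16}$$

Nodes at level $H$ use $\rho_{kk}(i)=1$. The weight $\rho_{k\ell}(i)$ is positive if $k$ hears its child $\ell$ at time $i$, and zero otherwise. The rows sum to one and $\mu(\lambda+2\eta)=2-\epsilon$, so Assumption 2 holds with $q=1$. The rule is causal and stationary, and it needs one counter per link.

Under (16), the error obeys

$$\boldsymbol e_k(i+1)=(1-\epsilon)\Big[\rho_{kk}(i)\boldsymbol e_k(i)+\sum_{\ell\ne k}\rho_{k\ell}(i)(\boldsymbol v_{k\ell}+\boldsymbol e_\ell(i))\Big]+\boldsymbol\xi_k(i),\tag{17}$$

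where $\boldsymbol\xi_k(i)\triangleq\mu\boldsymbol x_k(i)z_k(i)-[\mu\boldsymbol x_k(i)\boldsymbol x_k^\top(i)-\epsilon\boldsymbol I_L]\boldsymbol e_k(i)$. Given $\mathcal E$, these vectors are zero-mean and uncorrelated across nodes and instants. The Gaussian fourth-moment formula gives

$$\mathbb E\{\|\boldsymbol\xi_k(i)\|^2\mid\mathcal E\}=\nu+\epsilon^2(L+1)\,\mathbb E\{\|\boldsymbol e_k(i)\|^2\mid\mathcal E\}.\tag{18}$$

Consider two runs of (17) with different initial conditions. The largest conditional mean square of their difference is multiplied at each step by at most $(1-\epsilon)^2+\epsilon^2(L+1)\le1-\epsilon$. The MSD therefore does not depend on the initial condition, and we take $\boldsymbol e(0)=\boldsymbol0$.

*Error created at one node.* Let $\boldsymbol p_k(i)$ be the probability vector with entries $p_{k\ell}(i)=\phi_{k\ell}(i)/Z_k(i)$, and let $\boldsymbol\Pi\triangleq\boldsymbol I_m-\frac1m\boldsymbol 1\boldsymbol 1^\top$. We drop $k$ and $i$ for a moment. Convexity gives $(m/Z)^2\le\frac1m\sum_\ell e^{2s\alpha_\ell}$. Since $1-\phi_\ell\le s\alpha_\ell$, Chebyshev's sum inequality then gives

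$$m\|\boldsymbol\Pi\boldsymbol p\|^2\le\frac m{Z^2}\sum_\ell(1-\phi_\ell)^2\le\frac{s^2}m\sum_\ell\alpha_\ell^2e^{2s\alpha_\ell}.$$

Each age is stochastically dominated by an exponential variable of mean $\tau$, and $2s\tau\le1/2$. Therefore

$$\mathbb E\{(m/Z)^2\}\le2,\qquad m\,\mathbb E\|\boldsymbol\Pi\boldsymbol p\|^2\le16s^2\tau^2\le1.\tag{19}$$

The purpose of (16) is to make the following two expressions telescope:

$$\begin{aligned}\Psi_k(i,j)&\triangleq\prod_{t=j}^{i-1}\rho_{kk}(t)=\theta^{i-j}\frac{Z_k(j)}{Z_k(i)},\\K_{k\ell}(i,j)&\triangleq\Psi_k(i,j+1)\rho_{k\ell}(j)=\Psi_k(i,j+1)p_{k\ell}(j+1)-\Psi_k(i,j)p_{k\ell}(j).\end{aligned}\tag{20}$$

Solving (17) gives

$$\boldsymbol e_k(i)=\boldsymbol o_k(i)+\sum_\ell\sum_{j=0}^{i-1}(1-\epsilon)^{i-j}K_{k\ell}(i,j)\,\boldsymbol e_\ell(j),\tag{21}$$

where $\ell$ runs over the children, $\boldsymbol o_k=\boldsymbol o_k^{\rm link}+\boldsymbol o_k^{\rm data}$, and

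$$\begin{aligned}\boldsymbol o_k^{\rm link}(i)&\triangleq\sum_{j=0}^{i-1}(1-\epsilon)^{i-j}\sum_\ell K_{k\ell}(i,j)\,\boldsymbol v_{k\ell},\\\boldsymbol o_k^{\rm data}(i)&\triangleq\sum_{j=0}^{i-1}(1-\epsilon)^{i-1-j}\,\Psi_k(i,j+1)\,\boldsymbol\xi_k(j).\end{aligned}$$

At level $H$, we have $\Psi_k=1$ and no link term.

Let $\bar{\boldsymbol v}(j)\triangleq\sum_\ell p_{k\ell}(j)\boldsymbol v_{k\ell}$. Item 2 of Assumption 4 gives $\|\bar{\boldsymbol v}(j)\|^2\le m\delta^2\|\boldsymbol\Pi\boldsymbol p_k(j)\|^2$. By (20) and summation by parts, $\boldsymbol o_k^{\rm link}(i)$ is a linear combination of the vectors $\Psi_k(i,j)\bar{\boldsymbol v}(j)$. Its coefficients are deterministic, and their absolute values sum to at most $2$. Since $\Psi_k\le1$, (19) yields

$$\mathbb E\|\boldsymbol o_k^{\rm link}(i)\|^2\le64\,\delta^2\tau^2s^2.$$

For the data term, (19) and (20) give $\mathbb E\sum_j\Psi_k^2(i,j+1)\le2/(1-\theta^2)\le2/s$. We use this for the first term of (18), and $\Psi_k\le1$ for the second.

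Fix a horizon $I$. Let $E_r$ be the maximum of $\mathbb E\|\boldsymbol e_k(i)\|^2$ over $i\le I$ and over the nodes of level $r$. For these nodes and instants,

$$\mathbb E\|\boldsymbol o_k(i)\|^2\le\Lambda_r+\epsilon(L+1)E_r,\qquad\Lambda_r\triangleq\begin{cases}64\delta^2\tau^2s^2+2\nu/s,&r<H,\\\nu/\epsilon,&r=H.\end{cases}\tag{22}$$

*Propagation through the lattice.* By (20), $\sum_{j=-\infty}^{i-1}K_{k\ell}(i,j)=p_{k\ell}(i)$. Given $\mathcal E$, the kernel $K$ thus defines a walk that moves from $(k,i)$ to a pair $(\ell,j)$ on the next level. Let $\widehat K_{k\ell}(i,j)$ be the conditional probability that the walk started at $(k,i)$ visits $(\ell,j)$, the starting point included. Iterating (21) gives

$$\boldsymbol e_k(i)=\sum_\ell\Big[\sum_{j=0}^i(1-\epsilon)^{i-j}\widehat K_{k\ell}(i,j)\,\boldsymbol o_\ell(j)\Big].\tag{23}$$

The brackets of two distinct nodes $\ell,\ell'$ are orthogonal. Cross terms that involve a data part vanish conditionally on $\mathcal E$. For the two link parts, suppose that the level of $\ell$ is at least that of $\ell'$. The vector $\boldsymbol o_\ell^{\rm link}(j)$ has mean zero, by permutation invariance and harmonicity. It depends only on the links from the children of $\ell$, so it is independent of $(\widehat K_{k\ell},\widehat K_{k\ell'},\boldsymbol o_{\ell'}^{\rm link})$.

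Moreover, $\widehat K_{k\ell}$ depends only on what is heard at smaller levels, whereas $\boldsymbol o_\ell$ depends only on the receptions and data of $\ell$ and its descendants. The two are therefore independent, and Minkowski's inequality gives

$$\mathbb E\|\boldsymbol e_k(i)\|^2\le\sum_\ell\mathbb E\Big\{\Big(\sum_{j\in\mathbb Z}\widehat K_{k\ell}(i,j)\Big)^2\Big\}\max_{j\le i}\mathbb E\|\boldsymbol o_\ell(j)\|^2.\tag{24}$$

The first expectation on the right is the probability that two walks from $(k,i)$, independent given $\mathcal E$, both visit node $\ell$.

Let $\Gamma_r$ be the probability that the two walks *meet* after $r$ steps, that is, occupy the same node, possibly at different times. By symmetry and stationarity, it does not depend on $(k,i)$, and we may compute it with $H=\infty$. We claim that $\Gamma\triangleq\sum_{r\ge0}\Gamma_r$ is bounded by an absolute constant.

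The links used at each step are independent of the history of the two walks. If the walks are at different nodes, their next children are therefore independent and uniform. If they are at the same node $\ell$, at times $j$ and $j'$, then by (19) they choose the same child with probability

$$\mathbb E\{\boldsymbol p_\ell^\top(j)\boldsymbol p_\ell(j')\}\le\frac1m+\mathbb E\|\boldsymbol\Pi\boldsymbol p\|^2\le\frac23 .$$

Let $\vartheta$ be the probability that two independent uniform walks, started at distinct children of one node, never meet. Each meeting is the last with probability at least $\vartheta/3$, so $\Gamma\le3/\vartheta$.

For two independent uniform walks started together, the expected number of meetings is $\Gamma^0=1/[(1-1/m)\vartheta]$. Hence $\Gamma\le3\Gamma^0$. Split the $m$ coordinates into three groups, each of size at least $m/5$. After $t$ increments, the group totals are trinomial with cell probabilities at least $1/5$, so their largest point mass is $O(1/(t+1))$. Applying this to both $\boldsymbol y$ and $\boldsymbol y'$ shows that the uniform walks meet after $r$ steps with probability $O(1/(r+1)^2)$, uniformly in $m$. This proves the claim.

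From (22) and (24),

$$E_r\le\sum_{r'=r}^H\Gamma_{r'-r}\,[\Lambda_{r'}+\epsilon(L+1)E_{r'}].$$

Multiply by $N_r$, use $N_r\le N_{r'}$, and sum over $r$. If $\Gamma\epsilon(L+1)\le1/2$, we obtain

$$\sum_rN_rE_r\le2\Gamma\sum_rN_r\Lambda_r$$

for every horizon $I$. When $H\ge2m/\epsilon$, (15) gives $N_H\Lambda_H/N\le\nu$. Finally, if no link fails, then $\boldsymbol\Pi\boldsymbol p=\boldsymbol0$ and the link terms vanish. This establishes the following result.

*Theorem 2: (Performance of the age-based rule)* There are absolute constants $c_1,C_1>0$ with the following property. Let Assumptions 1 and 4 hold, with $\epsilon L\le c_1$ and $H\ge2m/\epsilon$. For every $0<s\le1/(4\tau)$, rule (16) is admissible and

$$\mathrm{MSD}\le C_1\Big(\frac\nu s+\delta^2\tau^2s^2\Big).\tag{25}$$

In particular, if $\nu\tau\le\delta^2$, the choice $s=\frac14(\nu/(\delta\tau)^2)^{1/3}$ gives

$$\mathrm{MSD}\le5C_1(\nu\delta\tau)^{2/3}.\tag{26}$$

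If no link fails, the choice $s=1/4$ gives $\mathrm{MSD}\le4C_1\nu$. ■

## IV. Examples with Matching Bounds

In both examples, the clusters are single nodes, the data and step-sizes are those of Assumptions 1 and 4, and $H=\lceil2m/\epsilon\rceil$. We let $\mu\to0$ with $\lambda$ and $\sigma_z$ fixed. The *optimal MSD* is the infimum of (4) over $\eta$ and the admissible weights. The comparison is at equal adaptation rate, since the mean effect of an initial offset common to all nodes decays as $(1-\epsilon)^i$ for every choice of weights.

We first take $m=3$ and give each node six ports, one for each possible child or parent. At every instant, each node independently selects a port uniformly at random and hears the neighbor on that port, if there is one.

Fix $L\ge1$ and $0<\gamma\le\delta$. Take any harmonic tasks for which the distances between neighbors lie in $[\gamma,\delta]$. A scalar example, with $\gamma=1$ and $\delta=2$, is

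$$w^\star_{(\boldsymbol y,\boldsymbol y')}=2y_1-y_2-y_3+2y_1'-y_2'-y_3'.$$

Assumption 3 holds with $T=1$ and $\pi=0$, and Assumption 4 holds with $\tau=6$. Since $\nu=\Theta(\mu^2)$, bounds (14) and (26) match. Lemma 3 is matched by $\eta=0$, for which the MSD is $\nu/(2\epsilon-\epsilon^2(L+2))$. Without failures, (9) matches the last statement of Theorem 2.

*Corollary 1: (Three exponents)* In this example, the optimal MSD is $\Theta(\mu^{4/3})$. It is $\Theta(\mu)$ if the weights must be i.i.d. over time, and $\Theta(\mu^2)$ if all links always work. ■

We next consider independent links. Each direction of each edge is an independent stationary two-state Markov chain that changes state with probability $1/(2T)$, where $T$ is a positive integer. For $T=1$, this is the Bernoulli link model of [3] with success probability $1/2$. Fix $\delta>0$ and take

$$m=\lceil32\ln(2/\epsilon)\rceil,\qquad L=2m,\qquad\boldsymbol w^\star_{(\boldsymbol y,\boldsymbol y')}=\delta\sqrt m\;\mathrm{col}\{\boldsymbol\Pi\boldsymbol y,\boldsymbol\Pi\boldsymbol y'\}.\tag{27}$$

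Assumption 4 holds with $\tau=2T$.

A link is silent throughout a window of length $T$ with probability $\frac12(1-\frac1{2T})^{T-1}\ge\frac14$. Count missing neighbors as silent. By Hoeffding's inequality, a given node has at least $m/8$ silent child ports and at least $m/8$ silent parent ports, except with probability at most $2e^{-m/32}\le\epsilon$.

On this event, consider a convex combination of the task differences that the node hears, with total weight $\omega$ on its children. Children and parents affect different blocks of (27). The coordinate of each silent child port has magnitude $\omega\delta/\sqrt m$, and that of each silent parent port has magnitude $(1-\omega)\delta/\sqrt m$. The squared norm is therefore at least

$$\frac{\delta^2}8\big[\omega^2+(1-\omega)^2\big]\ge\frac{\delta^2}{16}.$$

So Assumption 3 holds with $\gamma=\delta/4$ and $\pi=\epsilon$.

Here $\nu=2m\lambda\sigma_z^2\mu^2$ and $D=2m+1$. The first two terms of (14) are $\Omega(\mu)$, and the third is $O(\mu)$ when $T\le\mu^{-1/2}/m$. In that range, the conditions of (26) hold for small $\mu$.

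*Corollary 2: (Bernoulli and bursty links)* In example (27), uniformly over $1\le T\le\mu^{-1/2}/m$, the optimal MSD is

$$\Theta\Big(\big(T\mu^2\ln(1/\mu)\big)^{2/3}\Big).\tag{28}$$

For $T=1$, every admissible i.i.d. choice of weights has an MSD of $\Omega(\mu)$. ■

The law of the link states at a single instant is the same for every $T$. Their mean and Kronecker covariance therefore do not determine the order of the best attainable error.

## V. Conclusion

We proved a lower bound on the MSD of the asynchronous multitask diffusion LMS algorithm under one-sided reception. It holds for every network size and every admissible weight process. On two families of harmonic lattices, a causal rule with one counter per link attains it up to a constant factor. On these lattices, knowledge of the tasks and of future link states cannot improve the order of the error.

The bound concerns recursion (2). It does not cover weights that depend on the measurements, signed or matrix-valued weights, or algorithms that store past messages. The matching construction uses growing lattices and agents that are always on. Identifying all the graphs and tasks on which the exponent $4/3$ is attained remains open.
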